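\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Estimating Finite Dynamic Policy Effects\\ from Infinitesimal Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a fixed, non-infinitesimal change to a dynamic policy can be evaluated over a long horizon $T$ when states are hidden and units are arbitrarily heterogeneous. Each unit follows its own time-homogeneous process with at most $m$ hidden states. We assume nothing about mixing, observability, or the distribution of these processes across units. Let $\Lambda$ be the largest one-period likelihood ratio between the two policies divided by the smallest, and let $\rho=\tanh(\frac m4\log\Lambda)$. We show that the infinitesimal policy effects of order at most $k$ determine the value of the new policy to within $2\rho^{k+1}$ at every horizon, and that they can be estimated from order $T^k$ trajectories. No method does much better: With $n$ trajectories and $T^k\ll n\ll T^{k+1}$, the minimax root mean squared error lies asymptotically between $\rho^{k+1}$ and $2\rho^{k+1}$. In particular, polynomially many trajectories suffice for any fixed accuracy if and only if the likelihood ratio is bounded away from zero and infinity.
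\end{abstract}

\section{Introduction}

Platforms, clinics and public programs often want to know what would happen if they changed a decision rule that is applied to the same people many times. Off-policy evaluation addresses this question using data collected under the existing rule. Without structure on the dynamics, the amount of data it requires grows exponentially in the horizon \citep{kallus2020}. Known remedies assume that the state is observed, that it can be decoded from observations, that the system forgets its past quickly, or that there are only a few kinds of units. These assumptions are hard to defend when outcomes are driven by slowly changing private states whose dynamics differ from person to person.

\citet{lai2026} proposed changing the estimand instead. Their dynamic infinitesimal policy effect (IPE), the derivative of welfare along a path of policies, can be estimated with variance polynomial in the horizon under arbitrary history dependence. Any policy change that is actually deployed has positive size, however, and is repeated in every period. This leaves two questions open. What do infinitesimal effects imply about such a change when the horizon is long? And do the data contain further information about it that infinitesimal effects miss?

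In this paper, we answer both questions for populations in which each unit has its own time-homogeneous dynamics on at most $m$ hidden states. The population may contain a continuum of different systems, each of which may mix arbitrarily slowly. The answer depends on the two policies through a single number, the spread $\Lambda$ of their one-period likelihood ratio. Let $R_{n,T}$ be the minimax root mean squared error for the value of the new policy, given $n$ trajectories of expected length at most $T$ and outcomes in $[-1,1]$. Our main result is that, for every pair of policies, every $m\ge1$ and every $k\ge0$,
\begin{equation}
\label{eq:main}
\rho^{k+1}\le\liminf R_{n,T}\le\limsup R_{n,T}\le 2\rho^{k+1},
\qquad \rho=\tanh\Bigl(\frac{m\log\Lambda}{4}\Bigr),
\end{equation}
as $T\to\infty$ with $T^k\ll n\ll T^{k+1}$. The upper bound is attained by an explicit linear combination of estimated IPEs of orders $0,\ldots,k$, which requires no model of the dynamics. Thus each additional factor of $T$ in the sample size pays for one more order of IPE, and each order multiplies the error by about $\rho$. The lower bound shows that no other use of the data gains more than a factor of two in the worst case, even if the hidden states are revealed.

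The analysis rests on a property of finite Markov chains: Viewed as a function of a complex odds ratio, the policy value is analytic in a sector of half-angle $\pi/m$, whatever the horizon. This property survives averaging over units, and it lets us continue the value from the status quo to the new policy. Sections~\ref{sec:setup} and~\ref{sec:est} treat processes that end at a random time, which include discounted problems. Section~\ref{sec:fixed} extends the polynomial guarantee to fixed horizons.

\subsection{Related Work}

The closest statistical result is due to \citet{hu2023}, who also let each unit follow its own partially observed Markov decision process (POMDP) under a known behavior policy. With mixing time $t_0$ and likelihood ratios at most $e^\zeta$, they obtain the minimax mean squared error $(nT)^{-2/(t_0\zeta+2)}$ for long-run values. The required sample size is therefore exponential in the mixing time. We dispense with mixing, and instead bound the number of states per unit and require overlap in both directions. The two sets of assumptions are not nested.

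Other polynomial guarantees for POMDPs require histories to cover, and futures to reveal, the hidden state \citep{uehara2023,zhang2025}. Recent exponential lower bounds show the limits of such conditions under history-dependent logging \citep{jajoo2026,luo2026}. For latent Markov decision processes, where the state is observed but the unit's type is not, \citet{kwon2024} avoid exponential dependence on the horizon at a cost exponential in the number of types. Our model has infinitely many types and no revealing condition.

Our estimand is a change in treatment probabilities in the spirit of \citet{kennedy2019}. Approximating finite effects by Taylor expansion of the policy value is an established idea \citep{tang2020,farias2022,johari2025}, and our estimators of the individual derivatives are the standard likelihood-ratio ones. The remainder bounds in that literature grow with the horizon or the mixing time. For example, without mixing, \citet{johari2025} bound the first-order error in a nonstationary system by $O(T^2\delta^2)$, where $\delta$ is the size of the change in transition probabilities. Our remainder is free of both quantities, and it tends to zero with the order for every finite $\Lambda$.

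Several of our tools come from other fields. The role of $\Lambda^m$ as a limit on what an $m$-state machine can detect goes back to \citet{hellman1970}, and our lower bound uses a version of their random walk with rare exits. Related results on rational representations and relative perturbations of Markov chains include \citet{leighton1986}, \citet{ocinneide1993} and \citet{mossel2005}. Analytic continuation by conformal maps is classical \citep[see][]{trefethen2020}, and \citet{polyanskiy2017} use complex analysis to obtain minimax rates in mixture problems. Lower bounds by moment matching follow \citet{lepski1999} and \citet{cai2011}, and \citet{davezies2021} use Chebyshev approximation to handle unrestricted heterogeneity in panel logit models. To our knowledge, both the horizon-free extrapolation bound and the characterization \eqref{eq:main} are new.

\section{Higher-Order Infinitesimal Policy Effects}
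\label{sec:setup}

We observe $n$ independent and identically distributed trajectories
\[
Z=(X_1,A_1,\ldots,X_\tau,A_\tau,Y),
\]
where $X_t$ are covariates, $A_t$ is an action, $\tau$ is the period in which the unit exits, and $Y\in[-1,1]$ is its final outcome. Covariates and actions take values in arbitrary standard Borel spaces. A policy is a conditional distribution $\pi(\cdot\mid x)$ over actions. We write $[m]=\{1,\ldots,m\}$.

\begin{assumption}[Finite-state units]
\label{as:states}
Each unit has an unobserved type $\omega$, drawn from an arbitrary distribution, and unobserved states $U_t\in[m]$. The law of $U_1$ may depend on $\omega$. Given the past, $X_t$ is drawn from a law that depends only on $(\omega,U_t)$. After $A_t$ is chosen, the unit either moves to a state $U_{t+1}$ or exits with an outcome $Y$, according to a law that depends only on $(\omega,U_t,X_t,A_t)$. These laws are the same in all periods and under all policies.
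\end{assumption}

\begin{assumption}[Sequential unconfoundedness]
\label{as:su}
Given $\omega$ and all observed and unobserved variables that precede it, $A_t$ is drawn from a known status-quo policy $\pi(\cdot\mid X_t)$.
\end{assumption}

\begin{assumption}[Horizon]
\label{as:horizon}
Under $\pi$, a unit of any type started in any state has expected exit time at most $T$.
\end{assumption}

Time-invariant characteristics, observed or not, belong to $\omega$ and do not count toward $m$. Anything that carries effects from one period to the next does count, including any memory used by the policy. Intermediate outcomes may also be recorded, but our estimator does not need them.

\begin{remark}[Discounted outcomes]
\label{rem:discount}
Suppose units never exit and each transition produces an outcome $Y_t\in[-1,1]$. Draw $\tau$ independently with $\Pr(\tau=t)=(1-\gamma)\gamma^{t-1}$ and set $Y=Y_\tau$. The assumptions then hold with $T=1/(1-\gamma)$, and $\E[Y]$ is normalized discounted welfare.
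\end{remark}

We want to evaluate a policy $\pi'\ne\pi$ that has a density $r(x,a)$ with respect to $\pi(\cdot\mid x)$. The following quantities measure the size of the change.

\begin{definition}[Spread]
Let $\alpha=\inf_x\operatorname{ess\,inf}_a r(x,a)$ and $\beta=\sup_x\operatorname{ess\,sup}_a r(x,a)$, so that $\alpha<1<\beta$. The spread is $\Lambda=\beta/\alpha\in(1,\infty]$. We set $\rho=\tanh(\frac m4\log\Lambda)$, with $\rho=1$ if $\Lambda=\infty$.
\end{definition}

Let $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\pi'$ for $0\le\varepsilon\le1$. In the terminology of \citet{lai2026}, this is the convolutional path that redraws the action from $\pi'$ with probability $\varepsilon$, and its score is $H_t=r(X_t,A_t)-1$. Let $J(\varepsilon)$ be the mean of $Y$ under $\pi_\varepsilon$, with $Y=0$ for a unit that never exits. Our target is $J(1)$. Unmarked expectations refer to the status quo. Define the IPE of order $j$ and its weight by
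\[
\Theta_j=\frac1{j!}\,\frac{d^jJ}{d\varepsilon^j}\Big|_{\varepsilon=0+},
\qquad
W_j=\sum_{1\le t_1<\cdots<t_j\le\tau}H_{t_1}\cdots H_{t_j},\qquad W_0=1.
\]
Then $\Theta_0$ is the status-quo value and $\Theta_1$ is the usual IPE.

\begin{lemma}[Weighting representation]
\label{lem:weights}
Suppose Assumptions~\ref{as:states}--\ref{as:horizon} hold and $\Lambda<\infty$. Then $J(\varepsilon)=\sum_{j\ge0}\Theta_j\varepsilon^j$ for all small $\varepsilon\ge0$, and
\[
\Theta_j=\E[YW_j],\qquad \E[W_j^2]\le\{(\beta-\alpha)^2T\}^j .
\]
\end{lemma}

The lemma only guarantees convergence for $\varepsilon$ of order $T^{-1/2}$. To reach $\varepsilon=1$, we re-expand the series in a different variable. For $\zeta$ in the open unit disc, let
\begin{equation}
\label{eq:map}
z(\zeta)=\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^{2/m},
\qquad
\psi(\zeta)=\frac{z(\zeta)-1}{(1-\alpha)z(\zeta)+\beta-1}.
\end{equation}
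Since $z(\rho)=\Lambda$, the map $\psi$ sends $[0,\rho]$ increasingly onto $[0,1]$. Write $\psi(\zeta)^j=\sum_{i\ge j}d_{ij}\zeta^i$. The Taylor coefficients of $J\circ\psi$ are then
\begin{equation}
\label{eq:coef}
c_i=\sum_{j=0}^i d_{ij}\Theta_j,
\end{equation}
and the numbers $d_{ij}$ depend only on $(m,\alpha,\beta)$.

\begin{theorem}[Horizon-free extrapolation]
\label{thm:extrap}
Suppose Assumptions~\ref{as:states}--\ref{as:horizon} hold and $\Lambda<\infty$. For $k\ge0$, put $K=k+1$ and
\begin{equation}
\label{eq:w}
w_i=\frac{(\rho^i-\rho^{2K-i})(1-\rho^{2K})}{(1+\rho^{2K})^2},\qquad i=0,\ldots,k.
\end{equation}
Then
\begin{equation}
\label{eq:bias}
\Bigl|J(1)-\sum_{i=0}^k w_ic_i\Bigr|\le\frac{2\rho^{k+1}}{1+\rho^{2k+2}}.
\end{equation}
Moreover, the first-order IPE alone satisfies
\begin{equation}
\label{eq:first}
\Bigl|J(1)-J(0)-\frac{2\tanh(\frac m2\log\Lambda)}{m(\beta-\alpha)}\,\Theta_1\Bigr|\le\frac{2\rho^2}{1-\rho^4}.
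\end{equation}
\end{theorem}

When $m\log\Lambda$ is small, the multiplier in \eqref{eq:first} is close to one and the bound is about $(m\log\Lambda)^2/8$. An ordinary IPE therefore predicts the effect of changes that are small relative to $1/m$, however long they stay in force. Larger changes call for higher orders. The next two examples revisit the perturbations studied by \citet{lai2026}.

\begin{example}[\textbf{Action swaps}]
Suppose that with probability $\delta<1$ the action is redrawn from a distribution whose density with respect to $\pi$ is at most $M$. Then $\Lambda\le1+\delta M/(1-\delta)$. For a binary action whose probability is moved from one constant in $(0,1)$ to a larger one, $\Lambda$ is the odds ratio. With $m=5$ and a move from $0.50$ to $0.55$, we have $\rho\approx0.246$. The bound \eqref{eq:bias} is then about $0.46$, $0.12$, $0.03$ and $0.007$ for $k=0,1,2,3$.
\end{example}

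\begin{example}[\textbf{Shifts and added noise}]
\label{ex:shift}
If $\pi$ is Gaussian, then shifting the action or adding Gaussian noise gives $\Lambda=\infty$, however small the change. Theorem~\ref{thm:extrap} does not apply. Corollary~\ref{cor:rates} below shows that no polynomial sample size gives a nontrivial worst-case guarantee for these changes, even when $m=1$.
\end{example}

\section{Minimax Estimation}
\label{sec:est}

Lemma~\ref{lem:weights} gives an unbiased estimator of each $\Theta_j$. Substituting these into Theorem~\ref{thm:extrap} yields Algorithm~\ref{alg}, which takes $O(k\tau)$ operations per trajectory.

\begin{algorithm}[ht]
\caption{IPE extrapolation of order $k$}
\label{alg}
\begin{algorithmic}[1]
\Require $n$ trajectories, likelihood ratio $r$, state bound $m$, order $k$
\For{each trajectory}
\State Set $W_0=1$ and $W_1=\cdots=W_k=0$
\For{$t=1,\ldots,\tau$}
\State For $j=k,\ldots,1$, update $W_j\gets W_j+\{r(X_t,A_t)-1\}W_{j-1}$
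\EndFor
\EndFor
\State Let $\widehat\Theta_j$ be the sample mean of $YW_j$, for $j=0,\ldots,k$
\State \textbf{Output:} $\widehat J_k=\sum_{i=0}^k w_i\sum_{j=0}^i d_{ij}\widehat\Theta_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose Assumptions~\ref{as:states}--\ref{as:horizon} hold and $\Lambda<\infty$. For all $n\ge1$ and $k\ge0$,
\[
\E\bigl[(\widehat J_k-J(1))^2\bigr]
\le4\rho^{2k+2}+\frac1n\Bigl(5+\frac{9\rho\sqrt T}{m}\Bigr)^{2k}
\le4\rho^{2k+2}+\frac{(196\,T)^k}{n}.
\]
\end{theorem}

This estimator reduces the data to $k+1$ averages, so one might expect a method that models the dynamics to do much better. The next result rules this out. For fixed $\pi$, $\pi'$ and $m$, define
\[
R_{n,T}^2=\inf_{\widehat J}\,\sup\,\E\bigl[(\widehat J-J(1))^2\bigr].
\]
The infimum is over all estimators, and the supremum is over all populations satisfying Assumptions~\ref{as:states}--\ref{as:horizon}.

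\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $m\ge1$, any pair of policies with spread $\Lambda\in(1,\infty]$, and $\rho'\in(0,\rho)$. There is a constant $C$, depending only on these choices, such that for all $T\ge C$, $n\ge1$ and $k\ge0$,
\[
R_{n,T}^2\ge(\rho')^{2k+2}\Bigl(1-\sqrt{n\,(C/T)^{k+1}}\Bigr).
\]
The bound also holds for estimators that observe the states $U_t$.
\end{theorem}

The hard instances are random walks on $[m]$ that are driven by the actions and exit rarely from either end. Units differ in which end they favor. A trajectory's likelihood depends on the $(j+1)$th moment of this preference only at order $T^{-j/2}$, whereas the value of $\pi'$ depends on all of its moments. Combining the two theorems gives the minimax rates.

\begin{corollary}[Minimax rates]
\label{cor:rates}
Fix $m$, $\pi$ and $\pi'$, and let $T\to\infty$ with $n=n(T)$.
\begin{enumerate}
\item[(i)] If $n/T^k\to\infty$ and $n/T^{k+1}\to0$ for an integer $k\ge0$, then \eqref{eq:main} holds.
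\item[(ii)] If $\Lambda<\infty$ and $\log n/\log T\to\infty$, then $R_{n,T}=\rho^{(1+o(1))\log n/\log T}$.
\item[(iii)] If $\Lambda=\infty$ and $n$ is at most polynomial in $T$, then $R_{n,T}\to1$, the error guaranteed by the constant estimator $0$.
\end{enumerate}
\end{corollary}

In terms of sample complexity, error $\eta$ is achievable with $O(T^k)$ trajectories if $2\rho^{k+1}<\eta$. It is not achievable with $o(T^{k+1})$ trajectories if $\rho^{k+1}>\eta$. The exponent of the horizon is thus asymptotic to $\log(1/\eta)/\log(1/\rho)$ as $\eta\to0$. Since $1/\log(1/\rho)\approx\Lambda^{m/2}/2$ when $\Lambda^m$ is large, the exponent is modest only when $m\log\Lambda$ is.

\begin{remark}[Inference]
The estimator $\widehat J_k$ averages independent terms with finite variance. For fixed $T$ and $k$, widening its Wald interval on each side by the right side of \eqref{eq:bias} therefore gives an asymptotically valid confidence interval for $J(1)$.
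\end{remark}

\begin{remark}[Estimated policies]
The upper bounds use only that $\alpha\le r\le\beta$, so any known bounds may be substituted. Suppose also that $r$ is replaced by an estimate with uniform error at most $\delta\le1$. Then $W_j$ changes by at most $j(\beta+1)^{j-1}\delta\binom\tau j$. Writing $\binom\tau j=\sum_{0\le t_1<\cdots<t_j}\mathbf 1\{\tau>t_j\}$ and applying Assumption~\ref{as:horizon} to one index at a time gives $\E\binom\tau j\le T^j$. The mean absolute error of $\widehat J_k$ thus grows by $O(T^k\delta)$. Sample complexity remains polynomial whenever $r$, a function of one period's data, can be learned uniformly at a polynomial rate.
\end{remark}

\section{Fixed Horizons}
\label{sec:fixed}

We now turn to the welfare criterion of \citet{lai2026}. Every unit is followed for exactly $T$ periods, and each transition in Assumption~\ref{as:states} produces an outcome $Y_t\in[-1,1]$ together with $U_{t+1}$. For $\gamma\in(0,1]$, let
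\[
T_\gamma=\sum_{t=1}^T\gamma^{t-1},\qquad
J(\varepsilon)=\frac1{T_\gamma}\sum_{t=1}^T\gamma^{t-1}\,\E_{\pi_\varepsilon}[Y_t].
\]
We define $\widehat\Theta_j$ as before, after drawing $\tau$ independently with $\Pr(\tau=t)=\gamma^{t-1}/T_\gamma$ and setting $Y=Y_\tau$. Theorem~\ref{thm:extrap} is no longer useful, because counting to $T$ takes $T$ states. We replace it with a bound on powers of complex perturbations of stochastic matrices (Lemma~\ref{lem:power} in the appendix).

\begin{theorem}[Fixed horizons]
\label{thm:fixed}
Consider the model above under Assumption~\ref{as:su}.
\begin{enumerate}
\item[(i)] If $\Lambda<\infty$, there are constants $\rho_*<1$ and $C$, depending only on $(m,\Lambda)$, with the following property. For every $k\ge0$, a linear combination of $\widehat\Theta_0,\ldots,\widehat\Theta_k$ with coefficients depending only on $(m,\Lambda,k)$ estimates $J(1)$ with mean squared error at most $C\rho_*^{2k}+(CT_\gamma)^k/n$.
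\item[(ii)] Fix $m\ge3$, $k\ge0$ and the two policies. If $T_\gamma\to\infty$ and $n=o(T_\gamma^{k+1})$, then the minimax root mean squared error has limit inferior at least $\tanh(\frac{m-2}4\log\Lambda)^{k+1}$. This also holds for $T=\infty$ and $\gamma<1$.
\end{enumerate}
\end{theorem}

Hence, for $m\ge3$, a finite spread is again necessary and sufficient for polynomial sample complexity. Our last result shows that time homogeneity cannot be dropped. It adapts the amplification used for the coin problem by \citet{brody2010}.

\begin{proposition}[Time-varying dynamics]
\label{prop:varying}
Let $\pi$ and $\pi'$ take a binary action with probabilities $1/2$ and $p\in(1/2,1)$. Suppose all units share a four-state process whose transitions may depend on $t$, and exit in period $T$. There is a constant $C=C(p)$ such that, if $n\le\exp\{T/(\log T)^C\}$, the minimax root mean squared error for $\E_{\pi'}[Y]$ tends to $1$ as $T\to\infty$.
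\end{proposition}

\section{Discussion}

Infinitesimal policy effects were introduced as a tractable substitute for off-policy evaluation. We have shown that, in heterogeneous populations of finite-state units, they also solve the original problem. A short list of them determines the effect of a finite policy change to an accuracy that does not deteriorate with the horizon. For processes that end at a random time, the resulting estimator is asymptotically minimax to within a factor of two. The results also separate policy changes that look alike at the infinitesimal level: Bounded reweightings of the action distribution can be extrapolated uniformly over our model, while Gaussian shifts cannot.

The analysis has limits. It requires a bound on $m$, so it does not cover continuous evolving states such as reference prices. The lower bound is a worst-case statement, and its constant $C$ can be large. Finally, the constant $\rho_*$ in Theorem~\ref{thm:fixed} comes from a compactness argument, and we do not know whether it can be taken equal to $\rho$.

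\appendix
\section{Proof of technical results}

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $\mathcal F_t$ contain $\omega$ and everything up to the end of period $t$, including $U_{t+1}$ if $\tau>t$. Set $H_t=0$ for $t>\tau$, and let $W_{j,t}$ be the sum defining $W_j$ restricted to $t_j\le t$. Then
\[
W_{j,t}-W_{j,t-1}=H_tW_{j-1,t-1}.
\]
The ratio $r$ has conditional mean one and lies in $[\alpha,\beta]$. Hence $\E[H_t\mid\mathcal F_{t-1}]=0$ and $\E[H_t^2\mid\mathcal F_{t-1}]\le v\mathbf 1\{\tau\ge t\}$, where $v=(\beta-\alpha)^2/4$. In particular, $W_{j,t}$ is a martingale in $t$.

Put $M_t=\max_{s\le t}W_{j-1,s}^2$ and $M_{-1}=0$. Then
\[
\sup_t\E[W_{j,t}^2]\le v\,\E\sum_{t\ge0}\mathbf 1\{\tau>t\}M_t
=v\,\E\sum_{s\ge0}(M_s-M_{s-1})(\tau-s)_+ .
\]
Assumption~\ref{as:horizon} and the Markov property give
\begin{equation}
\label{eq:residual}
\E[(\tau-s)_+\mid\mathcal F_s]\le T.
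\end{equation}
The right side of the previous display is therefore at most $vT\,\E[M_\infty]$, which is at most $4vT\sup_t\E[W_{j-1,t}^2]$ by Doob's inequality. Induction and Fatou's lemma give $\E[W_j^2]\le(4vT)^j$.

Finally, a change of measure on each event $\{\tau=t\}$ gives
\[
J(\varepsilon)=\E\Bigl[Y\prod_{t\le\tau}(1+\varepsilon H_t)\Bigr]=\E\Bigl[Y\sum_{j\ge0}\varepsilon^jW_j\Bigr].
\]
For $\varepsilon<(4vT)^{-1/2}$, the moment bound justifies exchanging the sum and the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:extrap}}

We use two classical facts.

\emph{Forest formula} \citep[Chapter~6, Section~3]{freidlin2012}. Consider a Markov chain on $[m]\cup\{+,-\}$ with transition probabilities $p(u,v)$ that is almost surely absorbed in $\{+,-\}$ from every state. Call a map $f:[m]\to[m]\cup\{+,-\}$ a forest if its iterates lead every state to $\{+,-\}$, and give it weight $\prod_{v\in[m]}p(v,f(v))$. The probability of absorption at $+$ from $u$ is the weight of the forests that lead $u$ to $+$, divided by the weight of all forests.

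\emph{Herglotz representation.} If $G$ is analytic on the unit disc and $\Re G\ge0$, there is a nonnegative measure $\nu$ on $[0,2\pi)$, of total mass $\Re G(0)$, such that
\begin{equation}
\label{eq:herglotz}
G(\zeta)=\mathrm i\Im G(0)+\int\frac{1+\zeta e^{\mathrm it}}{1-\zeta e^{\mathrm it}}\,d\nu(t).
\end{equation}

\paragraph{Step 1. Represent the value of one type.}
Fix $\omega$ and let $J_\omega$ be its value function along the path. Replace $Y$ by a random sign with conditional mean $Y$, which leaves $J_\omega$ unchanged. For $z\in[1,\Lambda]$ and $\varepsilon=(z-1)/\{(1-\alpha)z+\beta-1\}$,
\[
1+\varepsilon(r-1)=\frac{z(r-\alpha)+(\beta-r)}{(1-\alpha)z+\beta-1}.
\]
Under $\pi_\varepsilon$, the hidden state is therefore a Markov chain on $[m]\cup\{+,-\}$ with
\[
p(u,v)=\frac{za_{uv}+b_{uv}}{(1-\alpha)z+\beta-1},
\]
where $a_{uv},b_{uv}\ge0$ do not depend on $z$. The possible transitions are the same for all these $z$, so absorption is almost sure by Assumption~\ref{as:horizon}. Apply the forest formula and average over $U_1$. The common denominators cancel, leaving
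\[
J_\omega(\varepsilon)=\frac{N_+(z)-N_-(z)}{N_+(z)+N_-(z)}.
\]
Here $N_+$ and $N_-$ are polynomials of degree at most $m$ with nonnegative coefficients, not both zero.

\paragraph{Step 2. Extend it to the disc.}
Suppose first that neither polynomial is zero. If $z\ne0$ and $0\le\arg z<\pi/m$, all monomials of degree at most $m$ lie in the convex cone of arguments $[0,m\arg z]$, whose angle is less than $\pi$. Both $N_+(z)$ and $N_-(z)$ are then nonzero points of this cone, so $N_+(z)/N_-(z)\notin(-\infty,0]$. By conjugation, this holds throughout the sector $|\arg z|<\pi/m$, which is the image of the unit disc under $z(\zeta)$.

Consequently, the principal square root $g(\zeta)=\{N_+(z(\zeta))/N_-(z(\zeta))\}^{1/2}$ is analytic with positive real part. Put
\[
\phi=\frac{g-1}{g+1},\qquad G_\omega=\frac{1+\mathrm i\phi}{1-\mathrm i\phi}.
\]
Then $|\phi|<1$, and so $\Re G_\omega>0$. On $(-1,1)$ the function $\phi$ is real, which gives
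\[
|G_\omega|=1,\qquad
\Im G_\omega=\frac{2\phi}{1+\phi^2}=\frac{g^2-1}{g^2+1}.
\]
The last expression equals $J_\omega\circ\psi$ on $[0,\rho]$. If one of the two polynomials is zero, then $J_\omega\equiv\pm1$ and we take $G_\omega\equiv\pm\mathrm i$.

By \eqref{eq:herglotz}, $|G_\omega(\zeta)|\le1+(1+|\zeta|)/(1-|\zeta|)$ for every $\omega$. The average $G=\E[G_\omega]$ over types is therefore analytic on the disc, and
\[
\Re G\ge0,\qquad |G(\rho)|\le1,\qquad \Im G=J\circ\psi\ \text{ on }[0,\rho].
\]

\paragraph{Step 3. Bound the remainder.}
Apply \eqref{eq:herglotz} to $G$, and let $P_\rho(t)=\sum_{l\in\mathbb Z}\rho^{|l|}e^{\mathrm ilt}>0$ be the Poisson kernel. Comparing Taylor coefficients with \eqref{eq:coef} gives $c_0=\Im G(0)$ and $c_j=2\int\sin(jt)\,d\nu$ for $j\ge1$. Moreover,
\[
J(1)=\Im G(\rho)=\sum_{j\ge0}c_j\rho^j,\qquad \Re G(\rho)=\int P_\rho\,d\nu .
\]
Let $v_j=(\rho^j-\rho^{2K-j})/(1-\rho^{2K})$ for $0\le j<K$, and $v_j=0$ for $j\ge K$. Let $b=2\rho^K/(1-\rho^{2K})$. Checking the cases $j<K$ and $j\ge K$ shows that
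\[
2(\rho^j-v_j)=b\,(\rho^{|j-K|}-\rho^{j+K}).
\]
Taking imaginary parts in $P_\rho(t)e^{\mathrm iKt}$ shows that
\[
P_\rho(t)\sin(Kt)=\sum_{j\ge1}(\rho^{|j-K|}-\rho^{j+K})\sin(jt).
\]
Since $v_0=1$, the sum $L=\sum_{j\le k}v_jc_j$ therefore satisfies
\begin{equation}
\label{eq:unshrunk}
|J(1)-L|=b\,\Bigl|\int P_\rho(t)\sin(Kt)\,d\nu(t)\Bigr|\le b\,\Re G(\rho).
\end{equation}
The weights in \eqref{eq:w} are $w_j=v_j/(1+b^2)$. By Cauchy--Schwarz and $|G(\rho)|\le1$,
\[
\Bigl|J(1)-\frac L{1+b^2}\Bigr|
\le\frac{b\,\{b\,|\Im G(\rho)|+\Re G(\rho)\}}{1+b^2}
\le\frac b{\sqrt{1+b^2}}=\frac{2\rho^K}{1+\rho^{2K}}.
\]
This is \eqref{eq:bias}. For \eqref{eq:first}, take $K=2$ in \eqref{eq:unshrunk}. In that case $v_1=\rho/(1+\rho^2)=\frac12\tanh(\frac m2\log\Lambda)$ and $c_1=\psi'(0)\Theta_1=4\Theta_1/\{m(\beta-\alpha)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:weights} and Theorem~\ref{thm:extrap}, the bias is at most $2\rho^{k+1}$. To control the variance, we first bound the $d_{ij}$.

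For $|\zeta|\le1/4$, we have $|\log z(\zeta)|\le\frac2m\log\frac53$. By convexity of the exponential,
\[
\frac{|z-1|}{\min(1,|z|)}=\max\{|z-1|,|z^{-1}-1|\}\le\Bigl(\frac{25}9\Bigr)^{1/m}-1\le\frac{16}{9m}.
\]
The denominator of $\psi$ is $\beta-\alpha$ times a convex combination of $z$ and $1$. Projecting onto the ray of argument $\frac12\arg z$ shows that this combination has modulus at least $\cos(\frac12\arg z)\min(1,|z|)\ge0.87\min(1,|z|)$. Thus $|\psi(\zeta)|\le9/\{4m(\beta-\alpha)\}$, and Cauchy's estimate gives
\[
|d_{ij}|\le4^i\Bigl(\frac9{4m(\beta-\alpha)}\Bigr)^j .
\]
By Lemma~\ref{lem:weights}, $\sqrt n\,\widehat\Theta_j$ has standard deviation at most $\{(\beta-\alpha)\sqrt T\}^j$. Since $0\le w_i\le\rho^i$, the standard deviation of $\sqrt n\,\widehat J_k$ is at most
\[
\sum_{i=0}^k(4\rho)^i\sum_{j=0}^i\Bigl(\frac{9\sqrt T}{4m}\Bigr)^j
\le\sum_{i=0}^k\Bigl(4\rho+\frac{9\rho\sqrt T}m\Bigr)^i
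\le\Bigl(5+\frac{9\rho\sqrt T}m\Bigr)^k .
\]
Here we used $\sum_{j\le i}x^j\le(1+x)^i$ twice. The second inequality of the theorem follows from $T\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $K=k+1$. Choose $\Lambda_0\in(1,\Lambda)$ and $\vartheta\in(0,1)$ such that $\rho_0=\tanh(\frac m4\log\Lambda_0)$ satisfies $(1-\vartheta)\rho_0>\rho'$. Throughout, ``large $T$'' refers to a threshold that does not depend on $n$ or $K$.

\paragraph{Step 1. Turn actions into signals.}
By the definition of $\Lambda$, there are covariate values $x_\pm$ and action sets $B_\pm$ with $\pi(B_\pm\mid x_\pm)>0$ whose ratios $r_\pm=\pi'(B_\pm\mid x_\pm)/\pi(B_\pm\mid x_\pm)$ satisfy $r_+>\Lambda_0r_-$. Let the $X_t$ be independent and uniform on $\{x_+,x_-\}$, and let
\[
f_\pm(x,a)=\tfrac12\mathbf 1\{x=x_\pm,\ a\in B_\pm\}.
\]
Replace $f_-$ by the convex combination of $f_-$ and $f_+$ for which $\E_{\pi'}f_-/\E_\pi f_-=r_+/\Lambda_0$. Then scale down one of the two functions so that $\E_\pi f_+=\E_\pi f_-=:p>0$.

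In each period, draw a signal $\xi_t$ equal to $\pm1$ with probability $f_\pm(X_t,A_t)$, and to $0$ otherwise. Under either policy the signals are i.i.d. Under $\pi$, each sign has probability $p$. Under $\pi'$, the signs have probabilities $p'_\pm>0$ with $p'_+/p'_-=\Lambda_0$.

\paragraph{Step 2. Define the types.}
Let $\lambda=m/(p^mT)$, which is at most $1/2$ for large $T$. A unit of type $\sigma\in[-1,1]$ starts at $U_1=1$ and moves to $U_t+\xi_t$ whenever this lies in $[m]$. An attempt to step above $m$ causes exit with $Y=1$ with probability $\lambda(1+\sigma)$. An attempt to step below $1$ causes exit with $Y=-1$ with probability $\lambda(1-\sigma)$. After a failed attempt, the state is unchanged.

From any state, $m$ consecutive signals of the same sign produce an attempt at the corresponding end. At one of the two ends, attempts succeed with probability at least $\lambda$. Under $\pi$, each block of $m$ periods therefore leads to exit with conditional probability at least $p^m\lambda=m/T$. This verifies Assumption~\ref{as:horizon}. It also shows that $\tau$ is stochastically at most $m+T\mathcal E$ with $\mathcal E$ standard exponential, so that
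\begin{equation}
\label{eq:expmoment}
\E[e^{\tau/(2T)}]\le2\sqrt e<4 .
\end{equation}
The same block argument under $\pi'$ gives $\E_{\pi'}[\tau]\le(p/p'_-)^mT$.

\paragraph{Step 3. Compute the target value.}
For $|\sigma|<1$, let $h(u)$ be the probability under $\pi'$ that $Y=1$ when starting from $u$. Set $h(0)=0$, $h(m+1)=1$ and $\Delta_u=h(u+1)-h(u)$. At each $u\in[m]$, the upward probability times $\Delta_u$ equals the downward probability times $\Delta_{u-1}$. Hence $\Delta_0,\ldots,\Delta_m$ are proportional to
\[
\frac1{\lambda(1-\sigma)},\quad\Lambda_0^{-1},\ \ldots,\ \Lambda_0^{-(m-1)},\quad\frac{\Lambda_0^{-m}}{\lambda(1+\sigma)}.
\]
Write $\theta=\Lambda_0^{-m}$ and $\eta=\lambda\sum_{u=1}^{m-1}\Lambda_0^{-u}$. The value of type $\sigma$ under $\pi'$ is
\[
V(\sigma)=2h(1)-1=\frac{2(1+\sigma)}{(1+\sigma)+\theta(1-\sigma)+\eta(1-\sigma^2)}-1 .
\]
This formula is also correct at $\sigma=\pm1$, where $V=\pm1$.

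Factor the denominator as $c(\sigma+s)(1-\delta\sigma)$ with $s>1$ and $0\le\delta<1$. As $T\to\infty$ we have $\eta\to0$, and so
\[
\delta\to0,\qquad c\to1-\theta,\qquad s\to\frac{1+\theta}{1-\theta},\qquad
\rho_T:=s-\sqrt{s^2-1}\to\frac{1-\sqrt\theta}{1+\sqrt\theta}=\rho_0 .
\]
Partial fractions give
\begin{equation}
\label{eq:partial}
V(\sigma)=\frac2{c(1+\delta s)}\Bigl\{-\frac{s-1}{\sigma+s}+\frac{1+\delta}{1-\delta\sigma}\Bigr\}-1 .
\end{equation}

\paragraph{Step 4. Match moments.}
By a theorem of Chebyshev \citep[Section~2.11]{timan1963}, the uniform distance on $[-1,1]$ from $1/(\sigma+s)$ to the polynomials of degree at most $K$ is $\rho_T^K/(s^2-1)$. By Hahn--Banach, some signed measure of total variation one annihilates these polynomials and integrates $1/(\sigma+s)$ to this distance. It has total mass zero, so it equals $(\nu_0-\nu_1)/2$ for probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $K$ moments agree.

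The integrals of $1/(1-\delta\sigma)$ under $\nu_0$ and $\nu_1$ differ by at most $2\delta^{K+1}/(1-\delta)$. Since $c(s+1)\to2$, equation \eqref{eq:partial} yields
\[
\int V\,d(\nu_1-\nu_0)=\frac{4\rho_T^K}{c(1+\delta s)(s+1)}+O(\delta^{K+1})=(2+o(1))\rho_T^K,
\]
uniformly in $K\ge1$. Our two populations draw $\sigma=0$ with probability $\vartheta$, and otherwise draw $\sigma$ from $\nu_0$ or from $\nu_1$. Because $(1-\vartheta)\rho_0>\rho'$, their target values $J_0$ and $J_1$ satisfy, for large $T$ and all $K\ge1$,
\begin{equation}
\label{eq:gap}
J_1-J_0\ge2(\rho')^K .
\end{equation}

\paragraph{Step 5. Compare the observed laws.}
We reveal the states and signals to the analyst. Let $n_+$ and $n_-$ count a trajectory's failed attempts at the top and bottom, and put $\kappa=\lambda/(1-\lambda)\le2\lambda$. The likelihood ratio of type $\sigma$ to type $0$ is the polynomial
\[
\mathcal L(\sigma)=(1+\sigma Y)\,\Pi(\sigma),\qquad
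\Pi(\sigma)=(1-\kappa\sigma)^{n_+}(1+\kappa\sigma)^{n_-}.
\]
We bound it on a large complex circle. Put $y=1/(5\sqrt T)$ and $R=y/\kappa\ge p^m\sqrt T/(10m)$. Take $T$ large enough that $R\ge2$ and $T\ge m^2$, and let $B=\max_{|\sigma|=R}|\Pi(\sigma)|$.

Write $S_t=\sum_{l\le t}\xi_l$. Then $U_\tau-U_1=S_{\tau-1}-(n_+-n_-)$, so $|n_+-n_-|\le|S_\tau|+m$. The inequality $|1+w|^2\le\exp(2\Re w+|w|^2)$ now gives
\[
B^2\le\exp\{2y(|S_\tau|+m)+y^2\tau\}.
\]
Let $\E_0$ denote expectation for type $0$ under $\pi$. The signals are centered and bounded by one, so $\exp(\pm4yS_t-8y^2t)$ are supermartingales. By Cauchy--Schwarz, optional stopping and \eqref{eq:expmoment},
\[
\E_0[B^2]\le e^{2ym}\sum_\pm\bigl(\E_0e^{\pm4yS_\tau-8y^2\tau}\bigr)^{1/2}\bigl(\E_0e^{10y^2\tau}\bigr)^{1/2}\le4e^{2/5}<6 .
\]
By Cauchy's estimate, the coefficient of $\sigma^j$ in $\mathcal L$ has modulus at most $(1+R)BR^{-j}$. The first $K$ moments match, so
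\[
\Bigl|\int\mathcal L\,d(\nu_1-\nu_0)\Bigr|\le2(1+R)B\sum_{j>K}R^{-j}\le6BR^{-K}.
\]
Let $Q_0$ and $Q_1$ be the trajectory laws of the two populations under $\pi$. Each has density at least $\vartheta$ with respect to the law of type $0$. Therefore
\[
\chi^2(Q_1\,\|\,Q_0)\le216\,\vartheta^{-1}R^{-2K}\le(C/T)^K
\]
for a constant $C$ that does not depend on $K$.

\paragraph{Step 6. Conclude.}
Relative entropy is additive over independent trajectories and is bounded by $\chi^2$. Pinsker's inequality thus gives $\mathrm{TV}(Q_0^n,Q_1^n)\le\{n(C/T)^K\}^{1/2}$. For every real $x$, we have $(x-J_0)^2+(x-J_1)^2\ge(J_1-J_0)^2/2$. Integrating against $\min(dQ_0^n,dQ_1^n)$ shows that every estimator satisfies
\begin{equation}
\label{eq:twopoint}
\max_{l=0,1}\E_{Q_l^n}\bigl[(\widehat J-J_l)^2\bigr]\ge\frac{(J_1-J_0)^2}4\bigl\{1-\mathrm{TV}(Q_0^n,Q_1^n)\bigr\}.
\end{equation}
Combining this with \eqref{eq:gap}, and enlarging $C$ to cover the thresholds on $T$, proves the theorem. \qed

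\subsection{Proof of Corollary~\ref{cor:rates}}

The estimator $0$ shows that $R_{n,T}\le1$. Parts (i) and (iii) then follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} by letting $T\to\infty$ and then $\rho'\uparrow\rho$.

For (ii), Theorem~\ref{thm:upper} with $k=\lfloor\log n/\log(196\,T/\rho^2)\rfloor$ gives $R_{n,T}^2\le5\rho^{2k}$. Theorem~\ref{thm:lower}, with $K=\lceil\log(4n)/\log(T/C)\rceil$ in place of $k+1$, gives $R_{n,T}^2\ge(\rho')^{2K}/2$. Both $k$ and $K$ are asymptotic to $\log n/\log T$, which diverges, and $\rho'<\rho$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Write $\|\cdot\|$ for the maximum norm on $\mathbb C^m$ and for its operator norm. The first step in the proof of the next lemma adapts the polygon argument of \citet{dmitriev1946}.

\begin{lemma}
\label{lem:power}
For each $m$ there are $\varphi\in(0,1)$ and $C_m<\infty$ with the following property. Let $P$ be an $m\times m$ stochastic matrix. Let $\widetilde P$ be a complex matrix whose rows sum to one, with $|\widetilde P_{uv}-P_{uv}|\le\varphi P_{uv}$ for all $u,v$. Then $\sup_{t\ge0}\|\widetilde P^t\|\le C_m$.
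\end{lemma}

\begin{proof}
\emph{Step 1: The resolvent near one.}
Suppose the relative errors are at most $\varphi_0=1/(288m^3)$. We claim that
\begin{equation}
\label{eq:sector}
\|(1+w)x-\widetilde Px\|\ge\frac{|w|\,\|x\|}{576m}
\qquad\text{whenever }\Re w\ge-\frac{|w|}{144m}.
\end{equation}
Assume $w\ne0$, and scale $x$ so that $\|x\|=1$ and some coordinate equals $1$. For an angle $b\in[-\pi,\pi)$, let $h(b)=\max_v\Re(e^{-\mathrm ib}x_v)$, attained at $u(b)$. Define
\[
g(b)=\Re\bigl(we^{-\mathrm ib}x_{u(b)}\bigr)/|w|\in[-1,1].
\]
The function $h$ is Lipschitz and periodic, with $\cos b\le h(b)\le1$. Almost everywhere, $e^{-\mathrm ib}x_{u(b)}=h(b)+\mathrm ih'(b)$. Hence $\int g=(\Re w/|w|)\int h\ge-\pi/(72m)$.

For complex $y$ and $0\le s\le1$, the angles with $|\Re(e^{-\mathrm ib}y)|<s|y|$ have measure at most $4\arcsin s\le2\pi s$. Apply this to the $m$ points $wx_v$ with $s=1/(6m)$. Since $|x_{u(b)}|\ge1/2$ for $|b|\le\pi/3$, we get $|g|\ge1/(12m)$ on a set of measure at least $\pi/3$. Therefore
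\[
\int g_+=\frac12\Bigl(\int|g|+\int g\Bigr)\ge\frac12\Bigl(\frac\pi{36m}-\frac\pi{72m}\Bigr)=\frac\pi{144m}.
\]
Call $b$ good if $|\Re\{e^{-\mathrm ib}(x_v-x_u)\}|\ge\varphi_0|x_v-x_u|$ for all $u,v$. The other angles have measure at most $\pi m^2\varphi_0=\pi/(288m)$. Some good $b$ thus has $g(b)\ge1/(576m)$.

For this $b$ and $u=u(b)$, the numbers $y_v=e^{-\mathrm ib}(x_v-x_u)$ satisfy $\Re y_v\le-\varphi_0|y_v|$. Since the rows of $\widetilde P$ sum to one,
\[
\Re\{e^{-\mathrm ib}(\widetilde Px-x)_u\}=\sum_v\Re(\widetilde P_{uv}y_v)\le\sum_vP_{uv}(\Re y_v+\varphi_0|y_v|)\le0 .
\]
It follows that $\Re\{e^{-\mathrm ib}((1+w)x-\widetilde Px)_u\}\ge|w|g(b)$, which proves \eqref{eq:sector}.

\emph{Step 2: The resolvent outside the unit disc.}
Let $\ell=m!$. The rows of $\widetilde P^\ell$ sum to one, and its entries differ from those of $P^\ell$ by relative errors at most $\varphi'=(1+\varphi)^\ell-1$. By Perron--Frobenius theory, the eigenvalues of $P$ of modulus one are roots of unity of order at most $m$. Thus $P^\ell$ has no eigenvalue in the compact set
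\[
\mathcal K=\{\lambda:\ 1\le|\lambda|\le3,\ |\lambda-1|\ge1/(72m)\}.
\]
The set of stochastic matrices is also compact, so $\|(\lambda-P^\ell)^{-1}\|\le C'$ on $\mathcal K$ for a constant $C'$ depending only on $m$. Choose $\varphi$ so that $\varphi'\le\min\{\varphi_0,1/(2C')\}$. For $|\lambda|>1$, we bound $\|(\lambda-\widetilde P^\ell)^{-1}\|$ in three cases.
\begin{itemize}
\item On $\mathcal K$, it is at most $2C'$, by a Neumann series.
\item For $|\lambda|>3$, it is at most $1/(|\lambda|-2)$, since $\|\widetilde P^\ell\|\le2$.
\item For $|\lambda-1|<1/(72m)$, the number $w=\lambda-1$ satisfies $\Re w\ge-|w|^2/2\ge-|w|/(144m)$. Applying \eqref{eq:sector} to $\widetilde P^\ell$ gives the bound $576m/|\lambda-1|$.
\end{itemize}
Hence $(|\lambda|-1)\|(\lambda-\widetilde P^\ell)^{-1}\|$ is bounded on $|\lambda|>1$ by a constant depending only on $m$.

The Kreiss matrix theorem \citep{spijker1991} states that every $m\times m$ matrix $M$ satisfies
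\[
\sup_{t\ge0}\|M^t\|_2\le em\sup_{|\lambda|>1}(|\lambda|-1)\|(\lambda-M)^{-1}\|_2 .
\]
By equivalence of norms, the powers of $\widetilde P^\ell$ are bounded in terms of $m$. The lemma follows because $\|\widetilde P^t\|\le2$ for $t\le\ell$.
\end{proof}

\paragraph{Part (i).}
Fix a type, and let $\mu$ be its initial law. For complex $\varepsilon$, define
\[
P_\varepsilon(u,v)=\E[(1+\varepsilon H_1)\mathbf 1\{U_2=v\}\mid U_1=u],\qquad
y_\varepsilon(u)=\E[(1+\varepsilon H_1)Y_1\mid U_1=u].
\]
The rows of $P_\varepsilon$ sum to one. For $\varepsilon\in[0,1]$, the mean of $Y_t$ under $\pi_\varepsilon$ is $\mu P_\varepsilon^{t-1}y_\varepsilon$.

Let $\Omega$ be the set of complex numbers at distance less than $\varphi/\Lambda$ from $[0,1]$. If $\varepsilon\in\Omega$ has nearest point $\varepsilon_0\in[0,1]$, then
\[
|(\varepsilon-\varepsilon_0)H_1|\le\varphi\beta/\Lambda=\varphi\alpha\le\varphi(1+\varepsilon_0H_1).
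\]
Lemma~\ref{lem:power} therefore applies to $P_{\varepsilon_0}$ and $P_\varepsilon$, and $\|y_\varepsilon\|\le2$. Averaging over periods and types shows that the polynomial $J$ is bounded by $2C_m$ on $\Omega$.

Let $\psi_*$ be the conformal map of the unit disc onto $\Omega$ with $\psi_*(0)=0$ and $\psi_*'(0)>0$. By symmetry it is real on $(-1,1)$, so $\rho_*=\psi_*^{-1}(1)$ lies in $(0,1)$. Define $d_{ij}$ and $c_i$ as in \eqref{eq:coef}, with $\psi_*$ in place of $\psi$. Cauchy's estimate gives $|c_i|\le2C_m$ and $|d_{ij}|\le2^j$.

The proof of Lemma~\ref{lem:weights} used the horizon only through \eqref{eq:residual}. That bound holds here with $T_\gamma$ in place of $T$. Indeed, given $\tau>s$, the variable $\tau-s$ is stochastically at most $\tau$, and $\E[\tau]=T_\gamma^{-1}\sum_{t\le T}t\gamma^{t-1}\le T_\gamma$. Consequently, the estimator $\sum_{i\le k}\rho_*^i\sum_{j\le i}d_{ij}\widehat\Theta_j$ has bias at most $2C_m\rho_*^{k+1}/(1-\rho_*)$. Since $\beta-\alpha\le\Lambda$, its standard deviation is at most
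\[
n^{-1/2}\sum_{i\le k}\sum_{j\le i}\bigl(2\Lambda\sqrt{T_\gamma}\bigr)^j\le n^{-1/2}\bigl(4\Lambda\sqrt{T_\gamma}\bigr)^k .
\]

\paragraph{Part (ii).}
Fix $\rho'<\tanh(\frac{m-2}4\log\Lambda)$ and $\delta>0$. Take the two populations from the proof of Theorem~\ref{thm:lower}, with $m-2$ states and horizon parameter $\delta T_\gamma$. Add two absorbing states that record the sign of the exit. Let $Y_t=0$ up to and including the exit period, and let $Y_t$ equal that sign afterward.

The new data can be simulated from the old data without knowing the population. By Step~2 of that proof, each target value changes by at most $\E_{\pi'}[\tau]/T_\gamma\le(p/p'_-)^{m-2}\delta$, where $\tau$ is the exit time of the walk. By \eqref{eq:gap} and \eqref{eq:twopoint}, the limit inferior of the minimax error is at least $(\rho')^{k+1}-(p/p'_-)^{m-2}\delta$. Let $\delta\downarrow0$, and then let $\rho'$ increase to its bound. \qed

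\subsection{Proof of Proposition~\ref{prop:varying}}

Let $\ell$ be the least positive integer with $(2p)^\ell\ge4\log T$. Divide time into blocks of $\ell$ periods, and collect the blocks into $N=\lfloor T/(\ell2^{\ell-1})\rfloor$ groups of $2^{\ell-1}$ blocks each. For large $T$, we have $N\ge T/(\log T)^{C'}$ with $C'$ depending only on $p$.

Let $E$ be the event that every group contains a block in which all actions equal one. Under $\pi$, a union bound shows that each group has such a block with probability at most $1/2$, so $\Pr_\pi(E)\le2^{-N}$. Under $\pi'$,
\[
\Pr\nolimits_{\pi'}(E^c)\le N\exp(-2^{\ell-1}p^\ell)\le1/T .
\]
With time-varying transitions, four states suffice to track $E$: an earlier group has failed; the current group has succeeded; the current block contains only ones so far; the current block contains a zero.

Compare the two systems with $Y=\mathbf 1_E$ and $Y=-\mathbf 1_E$. Their target values differ by at least $2(1-1/T)$, and the laws of their $n$ trajectories are within total variation distance $n2^{-N}$. Inequality \eqref{eq:twopoint} gives the claim with $C=C'+1$. \qed

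\end{document}
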